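# Correlation Order: A Sharp Threshold for the Irreducibility of Hypergraph Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei et al. motivate Vision Correlators by proving that some hypergraph message passing layers cannot be represented exactly by any pairwise layer on the same vertices. We determine how far this irreducibility extends. We keep their setting: a single layer, a fixed set of $n$ vertices, arbitrary shared message and update functions, and no auxiliary vertices or hyperedge attributes. We prove that hyperedges of size $k+1$ are irreducible to hyperedges of size at most $k$ exactly when $k$ is below a threshold

$$k^*(n)=(1+o(1))\left(\frac{6n}{\log_2 n}\right)^{1/3}.$$

At the threshold, one fixed hypergraph represents every map on the vertex features. We also determine, up to constant factors, the threshold for this universality when each vertex lies in at most $\Delta\ge n^{13}$ hyperedges. For polynomial $\Delta$ it is $\Theta(n^{2/3}/\log n)$. Finally, the same bounds hold for representing the Differential Mixed Aggregation operator of Vision Correlators with suitable fixed supports and weights.

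## 1 Introduction

Hypergraph networks pass messages through groups of vertices [2, 3, 4]. Lei et al. [1] use them to build a visual backbone, Vision Correlator (ViC), and support the design with an irreducibility theorem. They construct a hypergraph layer that no single pairwise layer can reproduce, even if the graph is chosen freely. They prove the same for an instance of their propagation operator, Differential Mixed Aggregation (DMA).

However, these results only exclude competitors of order 2, where the *order* of a hypergraph is its largest hyperedge size. They do not say whether triples already suffice, or whether every additional order up to $n$ adds power. Any lower bound must allow for a competing hypergraph that is unrelated to the original and is designed only to reveal which vertex carries which feature.

This paper shows that *on $n$ vertices, each additional order strictly enlarges the class of single-layer maps up to order $(1+o(1))(6n/\log_2 n)^{1/3}$, at which point the class contains every map*. Thus the irreducibility theorem extends from order 2 to this threshold, and no choice of target can extend it further.

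The problem reduces to coin weighing with unlabeled outcomes. On a binary input, a vertex sees how many of its hyperedges have each size and each number of ones. It does not see which hyperedge produced which outcome. We bound the information in these counts and construct hypergraphs that attain the bound at every vertex and on every input.

Our contributions, all in the single-layer setting above, are the following:

- We prove that the hierarchy of orders is strict up to a threshold and constant afterwards, and we find the threshold including its leading constant.
- We find the trade-off between the order and the degree of a universal hypergraph, up to constant factors, for all degree bounds $\Delta\ge n^{13}$.
- We show that DMA with fixed supports and weights attains these bounds. On almost all $\lceil n/2\rceil$-uniform hypergraphs, even unweighted DMA needs asymptotically the threshold order.

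## 2 Related Work

### 2.1 Expressiveness of High-order Message Passing

The closest result is that of Lei et al. [1, Theorems A.6 and A.10, Proposition A.13], whose model and notion of exact representation we adopt. AllSet [4] formulates hypergraph layers through multiset functions. Jiang et al. [5] prove a strict hierarchy indexed by hypertree width, for invariants of a hypergraph given as input. Rommens et al. [6] observe that graphs with unrestricted, vertex-specific rules emulate any hypergraph dynamics. They also show that the order of an additive decomposition is an invariant of the map. In our setting the structure is chosen freely, the rules are shared, and a nonlinear update follows the sum, so these results do not locate the threshold.

Our reduction to a combinatorial problem uses known ideas. Sums can encode multisets injectively [7, 8], and message passing becomes universal once vertices are identified and see the whole input [9]. Here the identification must come from the hyperedges themselves, in one round.

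### 2.2 Coin Weighing and Unlabeled Measurements

With labeled outcomes, $(2+o(1))n/\log_2 n$ non-adaptive subset weighings are necessary and sufficient to identify a binary vector [10, 11, 12]. Our lower bound applies the concentration idea of Erdős and Rényi [10] to each Fourier level. Unlabeled outcomes appear in string reconstruction from substring compositions [13] and in the multiset dimension of graphs [14]. The former fixes the measured sets, and the latter minimizes the number of landmarks, whereas we minimize the size of the sets. Our sharp construction borrows the principle of superposition coding with successive decoding [15].

## 3 Theoretical Limits of High-order Correlation Modeling

A *layer* on a simple hypergraph $\mathcal K=(V,\mathcal E)$, with $V=\{1,\dots,n\}$, is a map $(\mathbb R^C)^V\to(\mathbb R^D)^V$ of the form

$$\mathcal T(X)_v=\eta\Big(x_v,\sum_{e\in\mathcal E:\,v\in e}\mu\big(x_v,\{\!\{x_u:u\in e\setminus\{v\}\}\!\}\big)\Big).\tag{1}$$

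The functions $\mu,\eta$ are arbitrary and shared by all vertices. Messages may have any finite dimension. The pairwise layers of [1] have order at most 2.

We call $\mathcal K$ *universal* if every map $(\mathbb R^C)^V\to(\mathbb R^D)^V$ is a layer on $\mathcal K$. This property does not depend on $C,D\ge1$ (Lemma A.2). Let $k^*(n)$ be the least order of a universal hypergraph. Let $k^*(n,\Delta)$ be the least order when each vertex lies in at most $\Delta$ hyperedges. We state the results here and prove them in Appendix A.

**Theorem 3.1 (Sharp threshold for irreducibility).** *As $n\to\infty$,*

$$k^*(n)=(1+o(1))\,(6n/\log_2 n)^{1/3}.$$

*For large $n$ and every $1\le k<k^*(n)$, some layer of order $k+1$ equals no layer of order at most $k$ on the same vertices. On a universal hypergraph, every continuous map is a layer with continuous $\mu$ and $\eta$.*

**Theorem 3.2 (Order–degree trade-off).** *As $n\to\infty$, uniformly over $\Delta\ge n^{13}$,*

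$$k^*(n,\Delta)=\Theta\left(\max\left\{\frac{n^{2/3}}{\ln\Delta},\ \sqrt{\frac{n}{\ln\Delta}},\ \Big(\frac{n}{\ln n}\Big)^{1/3}\right\}\right).$$

As in [1, Proposition A.13], we study DMA with its supports and weights held fixed. With scalar features, local support $\{v\}$, and the update that returns the differential term, it is

$$\mathcal T^{\rm DMA}(x)_v=\max\Big\{0,\ \max_{e\ni v}\Big(\sum_{u\in e}\omega_{ue}x_u-x_v\Big)\Big\}.\tag{2}$$

**Theorem 3.3 (Conditional DMA attains the bounds).**

1. *Take the single hyperedge $V$ with normalized weights proportional to $2^u$. The least order of a layer (1) equal to (2) is $(1+o(1))k^*(n)$. Under a degree bound $\Delta\ge n^{13}$, it is $\Theta(k^*(n,\Delta))$.*
2. *Fix $0<c<6$ and let $m=\lceil n/2\rceil$. Include each $m$-subset of $V$ independently with probability $1/2$, and use uniform weights. With probability $1-o(1)$, the following holds for every vertex $v$ and every layer on $V$ of order at most $(cn/\log_2n)^{1/3}$. The layer differs from (2) at $v$ by at least $1/(2m)$ on at least a $1/2-2/n$ fraction of the binary inputs with $x_v=0$ and $m-1$ ones.*

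## 4 Methodology

### 4.1 Overview of the Lower Bound

Consider the hyperedges that join $v$ to $j\le r$ other vertices, where $r=n^{1/3+o(1)}$. Their counts are equivalent to $j$ polynomials in $\pm1$ variables, one of each degree $i\le j$. On a typical input, the polynomial of degree $i$ has magnitude at most about $(n/r)^{j-i/2}$. The vertex therefore receives at most about

$$\sum_{i\le j\le r}(j-i/2)\log_2(n/r)\sim\tfrac16r^3\log_2n$$

bits, while universality requires about $n$.

### 4.2 Overview of the Construction

A uniformly random hypergraph gives the right order of magnitude. To reach the constant 6, we split the vertices into blocks and give each block its own range of magnitudes within the same counts. The bits of a block are grouped into integers, which enter the *expected* counts linearly with random coefficients. Sampling then produces an unweighted hypergraph, with sampling error below the range of that block. If two inputs differ, the highest block in which they differ produces a change that the lower blocks cannot cancel. Random hyperedges of smaller order supply the side information needed for this argument.

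## 5 Conclusion

We determined the range of orders over which single-layer hypergraph message passing on a fixed vertex set is irreducible. Every order below $(1+o(1))(6n/\log_2n)^{1/3}$ is strictly weaker than the next, and higher orders add no new maps. They can still reduce the degree needed for universality, as Theorem 3.2 quantifies.

# Appendix

## A Proof of the Threshold Results

Throughout, ground sets are sufficiently large. Besides the inequalities of Chebyshev, Hoeffding and Bernstein, we use three standard estimates:

- For $q\le1/2$, every value of $\mathrm{Bin}(m,q)$ has probability $O((mq)^{-1/2})$.
- Every value of a sum of $T$ independent uniform signs has probability at most $T^{-1/2}$.
- For integers $0\le a\le m$, the method of types [15, Section 11.1] and the bound $\mathrm{KL}\le\chi^2$ give

$$\Pr[\mathrm{Bin}(m,p)=a]\ge\frac1{m+1}\exp\Big(-\frac{(a-mp)^2}{mp(1-p)}\Big).\tag{3}$$

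### A.1 Formal setup

**Definition A.1 (Views and profiles).** As in [1], the residual family at $v$ is $\mathcal F_v=\{e\setminus\{v\}:v\in e\in\mathcal E\}$, and singleton hyperedges are allowed. The *view* of $(v,X)$ consists of $x_v$ and the multiset of the multisets $\{\!\{x_u:u\in A\}\!\}$, for $A\in\mathcal F_v$.

For binary $x$, let $|x_A|$ be the number of ones in $A$, called the *weight* on $A$. The *profile* of $x$ under a family $\mathcal F$ is the list of polynomials

$$\Pi_j(\mathcal F,x)=\sum_{A\in\mathcal F,\ |A|=j}t^{|x_A|},\qquad j\ge0.$$

We write $\|\cdot\|$ for the largest absolute coefficient. A family *separates* two inputs if their profiles differ.

We identify a bit with $0$ or the first unit vector in $\mathbb R^C$. A binary view is then equivalent to $x_v$ together with the profile under $\mathcal F_v$. Complementing $x$ reverses the $j+1$ coefficients of each $\Pi_j$. The family of all $j$-subsets of $U$, for any one $1\le j\le|U|$, reveals $|x_U|$ through $\Pi_j'(1)$.

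**Lemma A.2 (Characterization of universality).** *A map $\mathcal T$ is a layer on $\mathcal K$ if and only if $\mathcal T(X)_v$ is a function of the view of $(v,X)$. The hypergraph is universal if and only if all pairs in $V\times\{0,1\}^V$ have distinct views. In that case, continuous maps admit continuous $\mu,\eta$.*

*Proof.* By (1), a layer depends only on the view. For the converse, note that a multiset of at most $m$ vectors is determined by the sums of all monomials of degree at most $2m$. Indeed, polynomials of this degree interpolate any function on $2m$ points. Apply this encoding first inside each residual set and then across residual sets. We obtain a continuous $\mu$ for which $\Phi(v,X)=(x_v,\sum\mu)$ determines the view. We can then define $\eta$ on the image of $\Phi$.

Distinct binary views are therefore necessary for universality. Suppose they are distinct, and let $(v,X)$ and $(v',X')$ have the same view. For $a\in\mathbb R^C$, replace each feature by the indicator that it equals $a$. The resulting binary views agree, so $v=v'$ and $a$ occupies the same positions in $X$ and $X'$. Hence $X=X'$, and $\mathcal K$ is universal.

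In this case $\Phi$ is continuous and injective. It is also proper: a sum of its coordinates equals $\sum_{A\in\mathcal F_v}\sum_{u\in A}\|x_u\|_2^2$, and injectivity forces every $u\ne v$ to occur in this sum. Thus $\Phi$ is a homeomorphism onto a closed set. For a continuous target, Tietze's extension theorem gives a continuous $\eta$. □

The convention of [1] that hypergraph messages have dimension $D$ gives the same class of maps. A scalar $\mu$ that injects finite multisets into a $\mathbb Q$-linearly independent subset of $\mathbb R$ already preserves the view.

### A.2 Strict separation at every order below universality

**Proposition A.3 (Strictness).** *Let $1\le k\le n-2$, and suppose that no hypergraph of order at most $k$ is universal. Then some layer of order $k+1$ equals no layer of order at most $k$.*

*Proof.* Among hypergraphs of order at most $k$, choose one with the most distinct binary views. Two different pairs $(v,x)$ and $(v',x')$ share a view.

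If $v\ne v'$, add a hyperedge of size $k+1$ that contains $v$ but not $v'$. If $v=v'$, then $x-x'$ is nonzero on $U=V\setminus\{v\}$. Since $1\le k<|U|$, the indicators of the $k$-subsets span $\mathbb R^U$. Some $k$-set $A\subset U$ therefore has $|x_A|\ne|x'_A|$, and we add $A\cup\{v\}$.

The new hyperedge is recognizable by its size, so the new views strictly refine the old ones. A layer that assigns different outputs to different binary views now takes more values on binary inputs than any layer of order at most $k$. □

### A.3 Necessary conditions on order and degree

**Lemma A.4 (Most inputs have few profiles).** *Fix $c>0$, and let $r=\lfloor(cn/\log_2n)^{1/3}\rfloor$ and $N=n-1$. Let $\mathcal F$ be any family of sets of size at most $r$ on $N$ points. All but $2^N/n^2$ binary inputs have their profile in a set of size at most $2^{(c/6+o(1))n}$, uniformly in $\mathcal F$.*

*Proof.* Let $d_j(S)$ count the $j$-sets of $\mathcal F$ containing $S$. Define the integers

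$$Y_{j,i}(x)=\sum_{|S|=i}d_j(S)(-1)^{|x_S|}.$$

They determine the profile, because

$$\sum_{i=0}^jY_{j,i}\tau^i=(1+\tau)^j\,\Pi_j(\mathcal F,x)\big|_{t=(1-\tau)/(1+\tau)}.$$

Each $Y_{j,0}$ is constant. Put $R=N/r$, so that $\binom Na\le R^ar^a/a!\le e^rR^a$. For uniform $x$, orthogonality of the characters gives

$$\mathbb E\,Y_{j,i}^2=\sum_{|S|=i}d_j(S)^2\le\binom Ni\binom N{j-i}^2\le e^{3r}R^{2j-i}.$$

By Chebyshev's inequality, $|Y_{j,i}|\le n^2e^{3r/2}R^{j-i/2}$ for all $1\le i\le j\le r$, except with probability $r^2/n^4\le n^{-2}$. The binary logarithm of the number of such integer arrays is at most

$$\sum_{j=1}^r\sum_{i=1}^j(j-i/2)\log_2R+O(r^3+r^2\log n)=(1+o(1))\,\frac{r^3}4\cdot\frac23\log_2n.$$

This equals $(c/6+o(1))n$. □

**Proposition A.5 (Lower bounds).** *Suppose that a family $\mathcal F$ of sets of size at most $r$ separates all binary inputs on $n-1$ points. Then $r\ge(1-o(1))(6n/\log_2n)^{1/3}$. If also $|\mathcal F|\le\Delta$, where $\Delta\ge4$, then $r=\Omega(n^{2/3}/\ln\Delta)$ and $r=\Omega(\sqrt{n/\ln\Delta})$.*

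*Proof.* The first claim follows from Lemma A.4, applied with each $c<6$.

For the others, put $L=\ln\Delta$ and choose $x$ uniformly. By Hoeffding's inequality, with probability at least $1-2/\Delta\ge1/2$, every $A\in\mathcal F$ satisfies $\big||x_A|-|A|/2\big|\le\sqrt{rL}$. Such inputs have at most

$$(\Delta+1)^{(r+1)\min\{r+1,\ 2\sqrt{rL}+1\}}$$

profiles. This number must be at least $2^{n-2}$. Hence $n=O(r^2L)$ and $n=O((rL)^{3/2})$. □

By Lemma A.2, every residual family of a universal hypergraph separates all binary inputs. This proves the lower bounds in Theorems 3.1 and 3.2.

### A.4 Random hypergraphs and the order–degree trade-off

**Lemma A.6 (Random families).** *Let $|U|=N$, let $k$ be an integer, and suppose that*

$$\tfrac1N\le\gamma\le\tfrac12,\qquad N^{1/4}\le k\le N^{0.7},\qquad 12\ln N\le\lambda\le\tfrac k4\ln N.$$

*Put $W=\min\{k,\sqrt{k\lambda},\sqrt N\}$, and assume $k\lambda W\ge630\,\gamma^{1/4}N$. For $k<j\le2k$, include each $j$-subset of $U$ independently with probability $q_j=e^\lambda/\binom Nj$. With probability at least $1-N^{-2}$, the resulting family separates all distinct inputs of a common weight $w$ with $\min\{w,N-w\}\le\gamma N$.*

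*Proof.* We have $q_j\le1/2$, since $\binom Nj\ge(N/2k)^k$. By complementation, it suffices to consider $x\ne x'$ of weight $w=pN$ with $0<p\le\gamma$.

**Step 1: many outcomes have substantial probability.** Fix $j$, and let $\pi_i=\Pr[|x_A|=i]$ for a uniform $j$-set $A$. Call $i$ *good* if $i>jp$ and $\pi_i\ge e^{-\lambda/4}$. Put $y=\sqrt p\,W/7$. We claim that at least $y/2$ values are good.

Suppose $y\ge1$, and let $jp<i\le jp+y$. Then $i\le j/2+k/7\le j$ and $i\le w/2+\sqrt w/7\le w$. By (3),

$$\pi_i=\frac{\Pr[\mathrm{Bin}(j,p)=i]\,\Pr[\mathrm{Bin}(N-j,p)=w-i]}{\Pr[\mathrm{Bin}(N,p)=w]}\ge N^{-2}e^{-4y^2/(jp)}\ge e^{-\lambda/6-4\lambda/49}\ge e^{-\lambda/4}.$$

There are at least $\lfloor y\rfloor\ge y/2$ such integers.

Suppose $y<1$. Then $jp<98k/W^2<1$, because $W^2/k\to\infty$. Also $\pi_1\ge jp(1-2p)^{j-1}\ge(j/N)(1-2/j)^j\ge1/N$. Thus $i=1$ is good.

**Step 2: many sets distinguish the inputs.** For good $i$, define

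$$\mathcal C_{j,i}=\{A:|A|=j,\ |x_A|=i>|x'_A|\}.$$

Let $b\ge1$ count the positions where $(x_u,x'_u)=(1,0)$. Equally many positions have $(0,1)$. Conditioned on $|x_A|=i$, the mean of $|x_A|-|x'_A|$ is

$$\frac{bi}w-\frac{b(j-i)}{N-w}=\frac{b(iN-jw)}{w(N-w)}\ge N^{-2}.$$

This variable is at most $N$, so it is positive with conditional probability at least $N^{-3}$. Consequently $q_j|\mathcal C_{j,i}|\ge e^\lambda\pi_iN^{-3}\ge e^{\lambda/2}$.

**Step 3: exposure and union bound.** A set in $\mathcal C_{j,i}$ adds 1 to the coefficient of $t^i$ in $\Pi_j(\mathcal F,x)-\Pi_j(\mathcal F,x')$, and it affects no higher coefficient. Expose all sets outside these classes first. Then, for each $j$, expose the classes in decreasing order of $i$. At each step, the coefficient of $t^i$ becomes determined. It vanishes with conditional probability $O(e^{-\lambda/4})$, which is at most $e^{-\lambda/5}$. Therefore the profiles agree with probability at most

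$$\exp(-k\lambda W\sqrt p/70)\le\exp(-9\gamma^{1/4}N\sqrt p).$$

Since $\ln(e/p)\le4p^{-1/4}$, the number of pairs of weight $w$ is at most $(e/p)^{2w}\le\exp(8\gamma^{1/4}N\sqrt p)$. Summing over $w$ bounds the failure probability by $N\exp(-N^{1/4})\le N^{-2}$. □

**Corollary A.7 (Random hypergraphs).** *Take $k,\lambda,W$ as above, with $k\lambda W\ge630N$. On $N+1$ vertices, include each $(j+1)$-set independently with probability $q_j$, for $k<j\le2k$. With positive probability, all degrees are at most $2ke^\lambda$, and every residual family separates all distinct inputs of equal weight on the other $N$ vertices.*

*Proof.* Each residual family has the distribution in Lemma A.6, which we apply with $\gamma=1/2$. Each degree has mean $ke^\lambda\ge N^{12}$ and variance at most its mean. Apply Chebyshev's inequality and a union bound over the vertices. □

We also use a *base hypergraph* on $V$. It consists of all triples and all sets $\{u,v\}$ with $u+v>n$, where $u=v$ is allowed. Vertex $v$ lies in exactly $v$ hyperedges of size at most 2. Hence a binary view in the base hypergraph determines both $v$ and the total weight.

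*Proof of the upper bound in Theorem 3.2.* Let $\kappa$ be the maximum in the statement, and let $C_1$ be a large absolute constant. Set

$$N=n-1,\qquad k=\lceil C_1\kappa\rceil,\qquad\lambda=\min\{\ln(\Delta/n),\tfrac k4\ln N\}.$$

These values lie in the ranges of Lemma A.6. Since $\ln(\Delta/n)\ge\frac12\ln\Delta$, we have $k^2\lambda\ge C_1^2n/2$ and $k\lambda\ge C_1n^{2/3}/2$. Therefore

$$k\lambda W=\min\{k^2\lambda,\ (k\lambda)^{3/2},\ k\lambda\sqrt N\}\ge630N.$$

Add the base hypergraph to the hypergraph from Corollary A.7. The two use different hyperedge sizes, so all binary views are distinct. The order is at most $2k+1$, and every degree is at most $n^2+2k\Delta/n\le\Delta$. □

### A.5 A construction attaining the sharp constant

Fix $c>6$. Choose $0<\varepsilon\le1/100$ such that

$$(1-2\varepsilon)\,\frac{2c}9\Big(\frac34-5\varepsilon\Big)>1,\tag{4}$$

and put $\delta=\varepsilon^3/20000$. These constants stay fixed as $n\to\infty$. Define

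$$r=\lfloor(cn/\log_2n)^{1/3}\rfloor,\qquad M=\frac{n^{2/3}}{\ln^2n},\qquad\gamma=\frac1{\ln n},\qquad Z=3e^{2r},$$

$$J=\{j\in\mathbb Z:\varepsilon r<j\le r\},\qquad f(\alpha)=\min\{1,2-2\alpha\},\qquad g(\alpha)=\delta\,(f(\alpha)-2\varepsilon).$$

Call $x$ *balanced on $B$* if $\gamma|B|\le|x_B|\le(1-\gamma)|B|$.

**Lemma A.8 (Encoding a block in one range of magnitudes).** *Fix $\alpha\in[\varepsilon,1-2\varepsilon]$. Let $P,B\subset V$ be disjoint, with*

$$|P|=\lfloor n/\ln n\rfloor,\qquad|B|=\Theta(n),\qquad|B|\le(1-2\varepsilon)\tfrac{2c}9\,g(\alpha)\,n.$$

*There is a family $\mathcal F$ on $P\cup B$, with sizes in $J$, such that the following hold for all $x,x'\in\{0,1\}^{P\cup B}$ with $x_P=x'_P$ and $|x_B|=|x'_B|$.*

1. *For every $j\in J$, $\ \|\Pi_j(\mathcal F,x)-\Pi_j(\mathcal F,x')\|\le ZM^{\alpha j}$.*
2. *If $x\ne x'$ and $x$ is balanced on $B$, then $\|\Pi_j(\mathcal F,x)-\Pi_j(\mathcal F,x')\|>Z^2M^{(\alpha-\delta)j}$ for some $j\in J$.*

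*Proof.* **Step 1: inclusion probabilities.** Put $\sigma=\min\{2\alpha,1\}$, and choose $P'\subset P$ of size $\lceil2rM^\sigma\rceil$. For $1\le i\le r$, the set $P'$ has at most $e^{3r}M^{\sigma i}$ subsets of size $i$. Any subset containing at least half of $P'$ has at least $M^{\sigma i}$ of them. For $j\in J$, define

$$I_j=\{i\in\mathbb Z:\varepsilon j\le i\le(f(\alpha)-\varepsilon)j\},\qquad m_{j,i}=M^{\alpha j-\sigma i/2},\qquad q_{j,i}=m_{j,i}\Big/\binom{|B|}{j-i}.$$

For $i\in I_j$, we have $\alpha j-\sigma i/2\le j-i$. Since $|B|/r\ge M$, it follows that $q_{j,i}\le1$.

Let $h=\lceil\log_2n\rceil$ and $Q=2^h$. Split $B$ into $\lceil|B|/h\rceil$ groups of size at most $h$. Write $s(u)$ for the group of $u$, and $b(u)\in\{0,\dots,h-1\}$ for its position in the group.

Choose independent uniform signs $\xi_{j,S,s}$, indexed by $j\in J$, sets $S\subset P'$ with $|S|\in I_j$, and groups $s$. For $|S|=i\in I_j$ and $A\subset B$ with $|A|=j-i$, put

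$$\rho(S\cup A)=\frac{q_{j,i}}2\Big(1+\frac1{rQ}\sum_{u\in A}2^{b(u)}\xi_{j,S,s(u)}\Big)\in[0,q_{j,i}].$$

All other sets have $\rho=0$. Let $\overline\Pi_j(x)=\sum_{|F|=j}\rho(F)\,t^{|x_F|}$.

**Step 2: differences of expected profiles.** Take $x\ne x'$ with $x_P=x'_P$ and common weight $w$ on $B$. Define

$$z_s=\sum_{u:\,s(u)=s}2^{b(u)}(x_u-x'_u).$$

Each $z_s$ is an integer with $|z_s|<Q$, and $z\ne0$ by uniqueness of binary expansions.

For $u\in B$, the polynomial $\sum_{A\subset B,\,|A|=d,\,A\ni u}t^{|x_A|}$ depends only on $d$, $w$ and $x_u$. Denote it by $E_{d,x_u}$, and note that $E_{d,x_u}=E_{d,0}+x_u(E_{d,1}-E_{d,0})$. The corresponding sum over all $d$-sets depends only on $d$ and $w$. Hence

$$\Gamma_j:=\overline\Pi_j(x)-\overline\Pi_j(x')=\sum_{i\in I_j}\frac{q_{j,i}}{2rQ}\,(E_{j-i,1}-E_{j-i,0})\sum_{\substack{S\subset P'\\|S|=i}}t^{|x_S|}\sum_sz_s\,\xi_{j,S,s}.\tag{5}$$

Thus $\Gamma_j$ depends on the pair of inputs only through $(x_P,w,z)$. The number of such triples is at most

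$$2^{|P|}(n+1)(2Q)^{\lceil|B|/h\rceil}=2^{(1+o(1))|B|}.\tag{6}$$

**Step 3: an upper bound on $\Gamma_j$.** In any coefficient of (5), a sign with $|S|=i$ has a multiplier of absolute value at most $m_{j,i}$. The squares of the multipliers therefore sum to at most $rne^{3r}M^{2\alpha j}$. By Hoeffding's inequality, the coefficient exceeds $e^{2r}M^{\alpha j}$ in absolute value with probability at most $2\exp(-e^r/(2rn))$. There are at most $4^n(r+1)^2$ coefficients to consider. With probability $1-o(1)$, all pairs and all $j\in J$ satisfy

$$\|\Gamma_j\|\le e^{2r}M^{\alpha j}.\tag{7}$$

**Step 4: a lower bound on some $\Gamma_j$.** Suppose that $x$ is balanced on $B$. Complementing both inputs preserves balance and each $\|\Gamma_j\|$. We may therefore assume that at least half of $P'$ carries ones.

Fix $s$ with $z_s\ne0$. Call $\xi_{j,S,s}$ *active* if $x$ is identically one on $S$. Expose all other signs first. Then, for each $j$, expose the active signs in increasing order of $i=|S|$. An active sign with $|S|=i$ contributes a multiple of $t^i$. Hence the coefficient of $t^i$ in $\Gamma_j$ is determined after step $(j,i)$.

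At that step, we expose $T\ge M^{\sigma i}$ signs, all entering this coefficient with the same multiplier. Write $d=j-i\ge1$ and $N_0=|B|-w\ge\gamma|B|\ge2r$. The constant term of $E_{d,1}$ is zero. That of $E_{d,0}$ is

$$\binom{N_0-1}{d-1}=\frac d{N_0}\binom{N_0}d\ge\frac{(\gamma/2)^r}n\binom{|B|}d.$$

The multiplier therefore has absolute value

$$a\ge\frac{(\gamma/2)^r}{2rQn}\,m_{j,i}=M^{-o(j)}\,m_{j,i}.$$

Put $R_j=2Z^2M^{(\alpha-\delta)j}$. The possible values of the coefficient are spaced $2a$ apart. The conditional probability that it lies in $[-R_j,R_j]$ is at most

$$\frac{R_j/a+1}{\sqrt T}\le M^{-\delta j+o(j)}+M^{-\varepsilon^2j}\le M^{-(1-o(1))\delta j}.$$

Here we used $m_{j,i}\sqrt T\ge M^{\alpha j}$ and $\sigma i/2\ge\varepsilon^2j$. The estimates are uniform in $j$, $i$ and the inputs. Moreover,

$$\delta\log_2M\sum_{j\in J}j\,|I_j|=(1+o(1))(1-\varepsilon^3)\,\frac{2c}9\,g(\alpha)\,n.$$

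Multiply the conditional probabilities and use the assumed bound on $|B|$. The probability that $\|\Gamma_j\|\le R_j$ for all $j$ is at most $2^{-(1+\varepsilon)|B|}$. By (6), with probability $1-o(1)$, every balanced pair satisfies

$$\|\Gamma_j\|>2Z^2M^{(\alpha-\delta)j}\quad\text{for some }j\in J.\tag{8}$$

Fix signs for which (7) and (8) hold.

**Step 5: sampling the family.** Include each set $F$ independently with probability $\rho(F)$. For $i\in I_j$, we have $\sigma i/2\le\alpha(1-\varepsilon)j\le(\alpha-2\delta)j$. The expected number of $j$-sets is therefore at most

$$\sum_{i\in I_j}e^{3r}M^{\sigma i}m_{j,i}\le re^{3r}M^{2(\alpha-\delta)j}.$$

This also bounds the variance of every coefficient of $\Pi_j(\mathcal F,x)$. By Bernstein's inequality, a coefficient deviates from its mean by more than $e^{2r}M^{(\alpha-\delta)j}$ with probability at most $2\exp(-e^r/(3r))$. A union bound gives a family satisfying

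$$\|\Pi_j(\mathcal F,x)-\overline\Pi_j(x)\|\le e^{2r}M^{(\alpha-\delta)j}$$

for all $x$ and $j$. Together with (7) and (8), this proves both claims. □

**Theorem A.9 (Sharp construction).** *For every fixed $c>6$ and all large $n$, there is a universal hypergraph of order at most $r+1$.*

*Proof.* **Step 1: blocks.** Let $\alpha_\ell=\varepsilon+(\ell-1)\delta$ for $1\le\ell\le H$, where $H$ is maximal subject to $\alpha_H\le1-2\varepsilon$. The function $f$ is nonincreasing, is at most 1, and has integral $3/4$ on $[0,1]$. Hence

$$G:=\sum_\ell g(\alpha_\ell)\ge\int_\varepsilon^{1-2\varepsilon}(f(\alpha)-2\varepsilon)\,d\alpha\ge\tfrac34-5\varepsilon.$$

Partition $V$ into blocks $V_\ell$ of size $ng(\alpha_\ell)/G+O(1)\le2\delta n$. Split each block as $V_\ell=P_\ell\sqcup B_\ell$, with $|P_\ell|=\lfloor n/\ln n\rfloor$. By (4), Lemma A.8 applies to $(\alpha_\ell,P_\ell,B_\ell)$. Call the resulting family $\mathcal F^{(\ell)}$.

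**Step 2: lifting families to hyperedges.** Let $\mathcal F$ be a family of subsets of $V_\ell$, each of size at least 2. Its *lift* consists of the hyperedges $A\cup\{u\}$ with $A\in\mathcal F$ and $u\notin V_\ell$. Distinct triples $(\ell,A,u)$ give distinct hyperedges.

At a vertex $v\notin V_\ell$, the residual family of the lift is exactly $\mathcal F$. At $v\in V_\ell$, it consists of the sets $(A\setminus\{v\})\cup\{u\}$ with $v\in A\in\mathcal F$ and $u\notin V_\ell$. Its profile is then determined by $v$, $x_{V_\ell}$ and the total weight.

**Step 3: the hypergraph.** We take five kinds of hyperedges.

(i) The base hypergraph.

(ii) All 4-subsets of each block.

(iii) List the sets $P_\ell,B_\ell$ as $U_1,\dots,U_{2H}$, and put $k_a=3^a\lceil r/(\ln n)^{1/20}\rceil$. On $U_a$, take a family from Lemma A.6 with $k=k_a$ and $\lambda=\frac k4\ln|U_a|$. Use the value $1/2$ for the parameter $\gamma$ on the sets $P_\ell$, and $1/\ln n$ on the sets $B_\ell$. The lemma applies because $W=k$ and $k\lambda W=\Theta(n/(\ln n)^{3/20})$, while the required value is $O(n/(\ln n)^{1/4})$. Add all $(2k_a+1)$-subsets of $U_a$, and lift the resulting family from the block containing $U_a$.

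(iv) On each block, take a hypergraph from Corollary A.7 with $N=|V_\ell|-1$, $k=\lfloor\varepsilon r/2\rfloor$ and $\lambda=\frac k4\ln N$. The corollary applies because $W=k$ and

$$k\lambda W=(1+o(1))\tfrac{c\ln2}{32}\,\varepsilon^3n\ge\varepsilon^3n/8\ge630N.$$

(v) The lifts of the families $\mathcal F^{(\ell)}$.

The residual sizes are at most 2 in (i) and equal to 3 in (ii). In (iii), they lie in the disjoint intervals $(k_a,2k_a+1]$, whose endpoints tend to infinity and are $o(r)$. They lie in $(\lfloor\varepsilon r/2\rfloor,\varepsilon r]$ in (iv), and in $J$ in (v). A view therefore displays the five kinds separately, as well as the individual families in (iii).

**Step 4: all binary views are distinct.** Suppose that $(v,x)$ and $(v',x')$ have the same view. By (i), $v=v'$ and the total weights agree. Let $V_{\ell_0}$ be the block containing $v$. By (ii) and (iv), $x=x'$ on $V_{\ell_0}$. By Step 2, every lift from this block contributes equally to the two views.

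Now consider $\ell\ne\ell_0$. By (iii), the inputs agree on $P_\ell$ and have equal weight on $B_\ell$. They also agree on $B_\ell$ unless they are balanced there. By (v),

$$\sum_{\ell\ne\ell_0}\big(\Pi_j(\mathcal F^{(\ell)},x)-\Pi_j(\mathcal F^{(\ell)},x')\big)=0\qquad\text{for every }j\in J.\tag{9}$$

Suppose $x\ne x'$, and let $\ell$ be the largest index of a block on which they differ. By Lemma A.8(2), for some $j$, the $\ell$-th term of (9) has norm greater than $Z^2M^{(\alpha_\ell-\delta)j}$. All later terms vanish. By Lemma A.8(1), the earlier terms have total norm at most $HZM^{(\alpha_\ell-\delta)j}$. Since $H$ is constant and $Z\to\infty$, this contradicts (9). Hence $x=x'$, and Lemma A.2 gives universality. □

Proposition A.5 and Theorem A.9 give the asymptotic value of $k^*(n)$. In particular, $k^*(n)\le n-1$ for large $n$, so Proposition A.3 applies to every $k<k^*(n)$. Together with Lemma A.2, this proves Theorem 3.1.

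### A.6 Application to Differential Mixed Aggregation

*Proof of Theorem 3.3.* For part 1, fix $v$ and consider binary inputs with $x_v=0$. The output (2) is proportional to $\sum_u2^ux_u$, so it is injective on these inputs. The residual family at $v$ of any representing layer must separate all of them. Proposition A.5 gives the lower bounds, and universal hypergraphs give the upper bounds.

For part 2, fix $v$, and let $\Omega$ be the set of binary inputs with $x_v=0$ and $m-1$ ones. Then $|\Omega|\ge2^{n-1}/n$. For $x\in\Omega$, let $\beta(x)$ indicate whether $\operatorname{supp}(x)\cup\{v\}$ is a hyperedge. These indicators are independent fair bits. The output (2) equals $(m-1)/m$ if $\beta(x)=1$, and is at most $(m-2)/m$ otherwise. Whenever a layer has error below $1/(2m)$, comparing its output with $(m-\frac32)/m$ therefore recovers $\beta(x)$.

Let $r=\lfloor(cn/\log_2n)^{1/3}\rfloor$. A *predictor* consists of a family on $V\setminus\{v\}$ with sizes at most $r$, together with a subset of the profiles supplied for it by Lemma A.4. It outputs 1 exactly when the profile of $x$ lies in that subset. For every layer of order at most $r$, the comparison above agrees with some predictor on all but $2^{n-1}/n^2\le|\Omega|/n$ inputs.

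The binary logarithm of the number of predictors is at most $n^r+2^{(c/6+o(1))n}=2^{(c/6+o(1))n}$. By Hoeffding's inequality, a fixed predictor is correct on more than a $1/2+1/n$ fraction of $\Omega$ with probability at most $\exp(-2^n/n^3)$. Since $c<6$, a union bound covers all predictors and all vertices. With probability $1-o(1)$, every layer of order at most $r$ thus has error below $1/(2m)$ on at most a $1/2+2/n$ fraction of $\Omega$. □

## B Discussion

**Advantages.** The lower bounds hold for every competing hypergraph within the stated order and degree limits, every message dimension, and even discontinuous functions. The matching upper bounds use one hypergraph for all targets and need only continuous functions for continuous targets.

**Scope and limitations.** The results are asymptotic and concern one layer on an input-independent hypergraph. They do not cover deeper networks, vertex identifiers, or the input-dependent Correlation Induction stage of ViC. The lower bounds use binary inputs, in which many vertices share a feature value. The constructions are probabilistic, and we make no claim that their message and update functions are efficient or learnable. Under a degree bound, we determine the threshold for universality only up to constant factors, and only for $\Delta\ge n^{13}$.
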